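\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\BExt}{\mathrm{BExt}}
\newcommand{\Mrg}{\mathrm{Mrg}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}

\title{Randomness from causally independent processes\\ of low entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
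Sandfuchs, Ferradini and Renner showed how to extract uniform bits from the $n$-bit outputs of two causally independent quantum processes acting on an entangled input, provided that the two conditional min-entropies add up to more than $n$. We show that sublinear entropy suffices once a third process is available. We construct explicit extractors for three processes of conditional min-entropy $k\ge n^{4/5}$ each, and for $O(\log n/\log k)$ processes whenever $k\ge \mathrm{polylog}(n)$. They output $\lfloor k/2\rfloor$ bits with error $2^{-k^{\Omega(1)}}$. All but one of the processes can be replaced by successive output blocks of a single process, if each block has entropy $k$ given the earlier ones. As a result, the extraction step of device-independent randomness amplification works for quantum SV sources of every bias below $1/2$. We also prove that classical security does not transfer to this model: a two-source extractor for logarithmic entropy can fail on two processes of entropy $n-O(\log n)$.
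\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a few laboratories run random number generators at the same time, too far apart for any signal to pass between them. The generators are poor. Each prints $n$ bits, of which only $k\ll n$ bits' worth are unpredictable. Nothing is known about their past, so the devices may be entangled with each other and with an adversary. Can the printouts be combined into a uniformly random string?

Sandfuchs, Ferradini and Renner \cite{SFR} formalized this situation for two laboratories. They model causal independence by a tensor product of channels acting on an arbitrary state, and they measure the min-entropy of each output against the quantum input of the other laboratory. They proved that the inner product is secure if the two entropies satisfy $k_1+k_2>n$; a closely related result was obtained in \cite{ABJO}. Because of this threshold, their randomness amplification scheme tolerates only sources of limited bias. They asked whether sublinear entropy can be enough, whether classical extractors are automatically secure in their model, and whether faulty sources can be tolerated.

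For sources that are independent, or independent given the side information, polylogarithmic entropy is enough \cite{Li15,CZ}, and general reductions carry this over to quantum adversaries \cite{CLW,APS}. The outputs of entangled processes are not of this form, and we will see that no such reduction exists for them. Our results are as follows. All systems are finite-dimensional, but no bound on their dimension is assumed.
\begin{itemize}
\item \emph{Low entropy} (Theorem~\ref{thm:main} and Corollary~\ref{cor:multi}). For every $k\ge\mathrm{polylog}(n)$ there is an explicit extractor for $b+1$ causally independent processes of conditional min-entropy $k$, where $b=O(\log n/\log k)$. Three processes suffice for $k\ge n^{4/5}$. The output has $\lfloor k/2\rfloor$ bits and the error is $2^{-k^{\Omega(1)}}$. Two processes suffice if one of them outputs $b$ blocks, each with entropy $k$ given the earlier ones.
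\item \emph{Consequences} (Corollaries~\ref{cor:two} and~\ref{cor:faulty}, Theorem~\ref{thm:dira}). Two unstructured processes suffice if their entropies are at least $n/2+n^{4/5}+1$ and $n^{4/5}$. Among $p$ processes, it is enough that an unknown set of $O(\sqrt{p\log p})$ have entropy $2n^{4/5}$. The extraction step of the amplification scheme of \cite{SFR} can be performed for every bias $\mu<1/2$.
\item \emph{No general reduction} (Theorem~\ref{thm:nolift}). There is a one-bit classical two-source extractor with error $\varepsilon$ for entropy $O(\log(n/\varepsilon))$ that has constant bias on two processes of entropy $n-O(\log(n/\varepsilon))$.
\end{itemize}
We do not obtain sublinear entropy for two unstructured processes, nor polylogarithmic entropy for a constant number of them.

The construction follows the classical plan of Rao \cite{Rao} and of Barak, Rao, Shaltiel and Wigderson \cite{BRSW}. One lists polynomially many candidate seeds, some of which are good, and uses each block to shorten the list by a factor close to $k$. The classical analysis repeatedly fixes values and passes to convex combinations of independent sources, which is not possible here. We instead certify entropy by a local projection that nearly fixes the global state, which we call a \emph{filter}. Filters of different parties commute, and a party can send a message at a controlled cost to its own filters. Filters also let us correct a merely approximate seed and recurse on the remainder of the state vector. This makes the error negligible, although the list of seeds has only polynomial length.

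Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:filters} introduces filters, Section~\ref{sec:merge} shows how to merge candidate seeds, and Section~\ref{sec:block} proves the main theorem. Section~\ref{sec:prior} compares the model with earlier ones and contains the negative result. Section~\ref{sec:dira} treats randomness amplification, and Section~\ref{sec:outlook} lists open problems.

\section{Preliminaries and notation}\label{sec:prelim}

As in \cite{SFR}, states may be sub-normalized and channels may be trace non-increasing. An instrument is a channel with a classical output. A string $Z$ is \emph{$\varepsilon$-random relative to $E$} if $\frac12\|\rho_{ZE}-\omega_Z\otimes\rho_E\|_1\le\varepsilon$, where $\omega_Z$ is maximally mixed. We write $U^i=U_1\ldots U_i$, and $x|_j$ denotes the first $j$ bits of $x$. Inputs shorter than $n$ bits are padded with zeros. Logarithms are binary, implied constants are absolute, and \emph{explicit} means computable in time $\mathrm{poly}(n)$.

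Our proofs let two parties, Alice and Bob, exchange imaginary messages. It is convenient to keep one state vector fixed and to record only which operators each party can access.

\begin{definition}[Cuts and variables]
An \emph{algebra} is a unital $*$-algebra of operators on a finite-dimensional Hilbert space $\cH$. A \emph{cut} is a pair $(\cA,\cB)$ of algebras, belonging to Alice and Bob, such that $\cB$ is the commutant $\cA'$, and hence $\cA=\cB'$. A \emph{variable} $X$ is a projective measurement with projections $[X=x]$. We write $X\in\cA$ if these lie in $\cA$. The algebra generated by $\cA$ and $X$ is $\cA\vee X$, and $X'$ is the commutant of $X$.
\end{definition}

All variables that occur in one argument commute, so functions of them are again variables. If Alice \emph{sends} a variable $M\in\cA$, the cut becomes $(\cA\cap M',\cB\vee M)$, and symmetrically for Bob. This is again a cut, and each party keeps all of its variables. A \emph{vector} is an element of $\cH$ of norm at most one.

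\begin{definition}[Entropy and distance from uniform]
Let $\cB$ be an algebra that commutes with the variables $X$ and $Z$, where $Z$ has $m$ bits. We write $\Hmin(X|\cB)_\psi\ge\kappa$ if there is a positive functional $\sigma$ on $\cB$ with $\sigma(1)\le1$ such that
\begin{equation}
\langle\psi,[X=x]\,O\psi\rangle\le2^{-\kappa}\sigma(O)\qquad\text{for all $x$ and all }0\le O\in\cB .
\end{equation}
Furthermore, we set
\begin{equation}\label{eq:Delta}
\Delta(Z|\cB)_\psi=\max_F\,\langle\psi,F\psi\rangle,\qquad F=\frac12\sum_z\big([Z=z]-2^{-m}\big)O_z ,
\end{equation}
where the $O_z$ range over the self-adjoint contractions in $\cB$.
\end{definition}

Let $\rho_x\in\cB$ be the density operator of $O\mapsto\langle\psi,[X=x]O\psi\rangle$. Then the first quantity is the usual conditional min-entropy of $\sum_x|x\rangle\langle x|\otimes\rho_x$, and the second is the usual trace distance from uniform. Note that $\|F\|\le1$ in \eqref{eq:Delta}.

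\begin{lemma}\label{lem:basic}
Let $(\cA,\cB)$ be a cut and $X\in\cA$.
\begin{enumerate}
\item[(i)] A lower bound on $\Hmin(X|\cB)$ is preserved if we apply to the vector a contraction from $\cB$ or from $\cA\cap X'$.
\item[(ii)] If it holds for $\psi$ and $\psi'$, then it holds for $(\psi+\zeta\psi')/2$ whenever $|\zeta|=1$.
\item[(iii)] If $\Pi\in\cA$ is a projection with $\|[X=x]\Pi\|^2\le2^{-\kappa}$ for all $x$, then $\Hmin(X|\cB)_{\Pi\psi}\ge\kappa$ for every vector $\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a contraction $K\in\cB$, replace $\sigma$ by $\sigma(K^*\,\cdot\,K)$. For $K\in\cA\cap X'$, use $K^*[X=x]OK\le[X=x]O$. Part (ii) follows from the convexity of $\psi\mapsto\|O^{1/2}[X=x]\psi\|^2$. Part (iii) follows from $\Pi[X=x]\Pi\,O\le2^{-\kappa}O$.
\end{proof}

We will combine part (ii) with the polarization identity
\begin{equation}\label{eq:polar}
\langle\psi',F\psi\rangle=\sum_{j=0}^3 i^j\langle\psi_j,F\psi_j\rangle,\qquad\psi_j=\tfrac12(\psi+i^j\psi').
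\end{equation}

A function $E:\bits^n\times\bits^d\to\bits^m$ is a \emph{$(\kappa,\varepsilon)$ seeded extractor} if $\Hmin(X|\cB)_\psi\ge\kappa$ implies $\EE_v\,\Delta(E(X,v)|\cB)_\psi\le\varepsilon$ for uniform $v$. This is the standard notion of a quantum-proof strong extractor. We need two known constructions, whose parameters are derived in Appendix~\ref{app:seeded}.

\begin{lemma}[{\cite{TSSR,DPVR}}]\label{lem:seeded}
There is a constant $C_0$ such that, for $m\le n$ and $0<\varepsilon\le1/2$, there are explicit $(\kappa,\varepsilon)$ seeded extractors with either of the following sets of parameters, provided that $\kappa\le n$ and $d\le\mathrm{poly}(n)$.
\begin{enumerate}
\item[(i)] $d=O(m+\log(n/\varepsilon))$ and $\kappa=m+C_0\log(1/\varepsilon)$.
\item[(ii)] For any integer $\tau\ge\log n+C_0\log(m/\varepsilon)$ and any positive integers $q_1,\ldots,q_\tau$,
\begin{equation}
d=\sum_i q_i\qquad\text{and}\qquad\kappa=m\prod_i\Big(1+\frac1{q_i}\Big)+C_0\log\frac m\varepsilon .
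\end{equation}
\end{enumerate}
\end{lemma}

\section{Multi-process and block extractors}\label{sec:model}

For $\ell=2$, the following is the notion of a weak two-process extractor from \cite[Section~3]{SFR}. An adversary who holds a purification is covered by letting one of the processes pass the purifying system on to its side information.

\begin{definition}[Multi-process extractor]\label{def:multi}
A function $\Ext:(\bits^n)^\ell\to\bits^m$ is a \emph{$(k,\varepsilon)$ $\ell$-process extractor} if the following holds for all pure states $\rho_{A_1\ldots A_\ell}$ and all instruments $\cM^i_{X_iS_i|A_i}$. If
\begin{equation}\label{eq:good}
\Hmin(X_i|S_i\,A_1\ldots A_{i-1}A_{i+1}\ldots A_\ell)_{\cM^i[\rho]}\ge k
\end{equation}
for every $i$, then $\Ext(X^\ell)$ is $\varepsilon$-random relative to $S^\ell$ in the state $(\cM^1\otimes\cdots\otimes\cM^\ell)[\rho]$.
\end{definition}

We construct a stronger object, for which only the last process has to be causally independent of the others.

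\begin{definition}[Block extractor]\label{def:block}
A function $\BExt:(\bits^n)^b\times\bits^n\to\bits^m$ is a \emph{$(k,\varepsilon)$ block extractor with $b$ blocks} if the following holds for all pure states $\rho_{AB}$ and all instruments $\cM_{U^bS|A}$ and $\cN_{YT|B}$. If
\begin{equation}
\Hmin(U_i|U^{i-1}B)_{\cM[\rho]}\ge k\ \text{ for all }i\qquad\text{and}\qquad\Hmin(Y|TA)_{\cN[\rho]}\ge k,
\end{equation}
then $\BExt(U^b,Y)$ is $\varepsilon$-random relative to $U^bST$ in the state $(\cM\otimes\cN)[\rho]$.
\end{definition}

Given a cut $(\cA,\cB)$ with $U^b\in\cA$ and $Y\in\cB$, call a vector $\psi$ \emph{$\kappa$-admissible} if
\begin{equation}
\Hmin(U_i|\cB\vee U^{i-1})_\psi\ge\kappa\ \text{ for all }i\qquad\text{and}\qquad\Hmin(Y|\cA)_\psi\ge\kappa .
\end{equation}

\begin{lemma}\label{lem:vector}
Suppose that $\Delta(\BExt(U^b,Y)\,|\,\cA\cap(U^b)')_\psi\le\varepsilon$ for all such cuts and all $k$-admissible $\psi$. Then $\BExt$ is a $(k,\varepsilon)$ block extractor.
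\end{lemma}
\begin{proof}
Apply Stinespring dilations $A\to U^bS\hat A$ and $B\to YT\hat B$ of the two instruments to $\rho_{AB}$, and call the resulting vector $\psi$. Let $\cB$ consist of all operators on $Y\hat B$, and let $\cA$ consist of all operators on $U^bS\hat AT$. Trace non-increasing channels on the conditioning system do not decrease the min-entropy, so $\psi$ is $k$-admissible. The algebra $\cA\cap(U^b)'$ contains every operator on $U^bST$ that is block diagonal in $U^b$, which gives the claim.
\end{proof}

\section{Filters and alternating extraction}\label{sec:filters}

The following parameters are fixed until the end of Section~\ref{sec:block}. Let $\gamma>0$ be a sufficiently small constant, let $n$ be sufficiently large, and let $(\log n)^{2/\gamma}\le k\le n$. Put
\begin{equation}
\lambda=\lceil k^\gamma\rceil\ge\log^2n,\qquad\eta=2^{-\lambda}.
\end{equation}
Apply Lemma~\ref{lem:seeded}(ii) with $\varepsilon=\eta^6$, $\tau=\Theta(\lambda)$ and all $q_i=3\tau$. Since $e^{1/3}<1.4$, this gives a seed length $d=\Theta(\lambda^2)$ and, for every $d\le m\le n/2$, a $(3m/2,\eta^6)$ seeded extractor
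\begin{equation}
E_m:\bits^n\times\bits^d\to\bits^m .
\end{equation}
We abbreviate $E=E_d$, and we will use that $d\ge16\lambda$ and $d^2\le\sqrt k/2$.

\begin{definition}[Filters]
A \emph{$\kappa$-filter} for $X$ is a projection $\Pi$ with $\|[X=x]\Pi\|^2\le2^{-\kappa}$ for all $x$. Fix a vector $\psi$. An algebra that contains $X$, or the party who owns it, \emph{holds $\kappa$ bits in $X$ with error $\delta$} if it contains a $\kappa$-filter $\Pi$ for $X$ with $\|\psi-\Pi\psi\|\le\delta$. An $m$-bit variable is \emph{fresh} for a party who holds $m-4\lambda$ bits in it.
\end{definition}

Three properties follow directly from the definition. A party does not lose bits when its algebra grows. A filter for a function of $X$ is also a filter for $X$. Finally, a prefix of a fresh variable is fresh, as one sees by summing $\Pi[X=x]\Pi$ over the discarded bits.

The first lemma turns a statement about what Bob does not know into an operator on Alice's side.

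\begin{lemma}[Existence of filters]\label{lem:exist}
Let $(\cA,\cB)$ be a cut and $X\in\cA$.
\begin{enumerate}
\item[(i)] If $\Hmin(X|\cB)_\psi\ge\kappa$, then $\cA$ holds $\kappa-2\lambda$ bits in $X$ with error $\eta$.
\item[(ii)] If $X$ has $\kappa$ bits and $\Delta(X|\cB)_\psi\le\varepsilon$, then $\cA$ holds $\kappa-2\lambda$ bits in $X$ with error $\sqrt\varepsilon+\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases there are positive functionals $\sigma$ and $e_x$ on $\cB$, with $\sigma(1)\le1$ and $\sum_xe_x(1)\le\varepsilon$, such that
\begin{equation}\label{eq:dom}
\langle\psi,[X=x]O\psi\rangle\le2^{-\kappa}\sigma(O)+e_x(O)\qquad\text{for }0\le O\in\cB .
\end{equation}
In case (i) we take $\varepsilon=0$. In case (ii) we take $\sigma(O)=\langle\psi,O\psi\rangle$ and let $e_x$ be the positive part of the left-hand side minus $2^{-\kappa}\sigma$.

Choose purifications $\xi$ and $\zeta_x$ of $\sigma$ and $e_x$ in $\cK=\cH\otimes\cH$, with $\cB$ acting on the first factor. By \eqref{eq:dom}, the assignment
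\begin{equation}
2^{-\kappa/2}O\xi\oplus O\zeta_x\ \longmapsto\ O[X=x]\psi\qquad(O\in\cB)
\end{equation}
is a well-defined contraction. Its domain is invariant under $\cB$. Extending it by zero therefore gives a contraction $(L_x,\tilde L_x):\cK\oplus\cK\to[X=x]\cH$ that intertwines the actions of $\cB$, and $[X=x]\psi=2^{-\kappa/2}L_x\xi+\tilde L_x\zeta_x$.

Put $L=2^{-\kappa/2}\sum_xL_x$. The ranges for different $x$ are orthogonal, so
\begin{equation}
\|\psi-L\xi\|^2=\sum_x\|\tilde L_x\zeta_x\|^2\le\varepsilon\qquad\text{and}\qquad[X=x]LL^*[X=x]\le2^{-\kappa}.
\end{equation}
The operator $LL^*$ commutes with $\cB$ and hence lies in $\cA$. Let $\Pi$ be its spectral projection for the eigenvalues above $\eta^2$. Then $\Pi\le\eta^{-2}LL^*$, so $\Pi$ is a $(\kappa-2\lambda)$-filter. Moreover $\|(1-\Pi)L\|\le\eta$, so $\|(1-\Pi)\psi\|\le\sqrt\varepsilon+\eta$.
\end{proof}

\begin{lemma}[Cost of a message]\label{lem:send}
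Suppose that $\cA$ holds $\kappa$ bits in $X$ with error $\delta$, and let $M\in\cA$ have $\ell$ bits. Then $\cA\cap M'$ holds $\kappa-\ell-2\lambda$ bits in $X$ with error $\delta+\eta$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the given filter and put $j=\ell+2\lambda$. Let $\Pi\in\cA\cap M'$ be the spectral projection of $\bar\Lambda=\sum_\mu[M=\mu]\Lambda[M=\mu]$ for the eigenvalues above $2^{-j}$. Since $\Pi\le2^j\bar\Lambda$ and $X$ commutes with $M$, we have $[X=x]\Pi[X=x]\le2^{j-\kappa}$. Furthermore,
\begin{equation}
\|(1-\Pi)\Lambda\|^2\le\sum_\mu\|[M=\mu](1-\Pi)\Lambda\|^2=\sum_\mu\|[M=\mu](1-\Pi)\bar\Lambda\|\le2^{\ell-j}=\eta^2 .
\end{equation}
Hence $\|(1-\Pi)\psi\|\le\delta+\eta$.
\end{proof}

The next lemma is one round of alternating extraction \cite{DP}. It holds equally with the roles of Alice and Bob exchanged.

\begin{lemma}[One round]\label{lem:round}
Let $d\le m\le n/2$. Suppose that a $d$-bit variable $V$ is fresh for Bob and that Alice holds $3m/2$ bits in a variable $X$ of at most $n$ bits, both with error $\delta\ge\eta$. Let Bob send a variable $M$, of any length, that determines $V$. For any function $\chi$, put $Z=E_m(X,V)\oplus\chi(M)$. Then, in the new cut, $Z$ is fresh for Alice with error $4\delta$, and $\Delta(Z|\cB\cap M')_\psi\le5\delta$.
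\end{lemma}
\begin{proof}
Let $\Pi\in\cA$ and $\Theta\in\cB$ be the two filters, and put $\phi=\Pi\Theta\psi$. Then $\|\psi-\phi\|\le2\delta$, and $\Hmin(X|\cB)_\phi\ge3m/2$ by Lemma~\ref{lem:basic}(iii).

The variable $M$ is central in $\cB\cap M'$, so adding $\chi(M)$ does not change $\Delta$. We may thus take $\chi=0$ when estimating it. For self-adjoint contractions $O_z\in\cB\cap M'$, the operator $F$ in \eqref{eq:Delta} satisfies
\begin{equation}
\langle\phi,F\phi\rangle=\frac12\sum_{v,z}\big\langle\phi,\big([E_m(X,v)=z]-2^{-m}\big)\,\Theta[V=v]O_z[V=v]\Theta\,\phi\big\rangle .
\end{equation}
The operator $\Theta[V=v]O_z[V=v]\Theta\in\cB$ is self-adjoint and has norm at most $2^{4\lambda-d}$. Therefore
\begin{equation}
\Delta(Z|\cB\cap M')_\phi\le2^{4\lambda}\,\EE_v\,\Delta(E_m(X,v)|\cB)_\phi\le\eta^2 .
\end{equation}
By Lemma~\ref{lem:exist}(ii), $Z$ is fresh for $\cA\vee M$ with error $2\eta$ at $\phi$, and hence with error $2\eta+2\delta\le4\delta$ at $\psi$. Since $\|F\|\le1$, we also get $\Delta(Z|\cB\cap M')_\psi\le\eta^2+4\delta\le5\delta$.
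\end{proof}

\begin{remark}[Growth of the error]
Each message multiplies the largest error by at most $4$, and no square root of an earlier error is ever taken. This allows us to run $O(\log n)$ rounds.
\end{remark}

\section{Extracting with several candidate seeds}\label{sec:merge}

Suppose now that Bob has several strings, called rows. One of them is fresh, we do not know which, and the others may depend on it in any way. We first treat two rows, using a variant of Cohen's flip-flop construction \cite{Cohen}. The first row is longer, and the second is processed for one more round.

\begin{definition}[Two rows]
For $P\in\bits^{9d}$ and $Q\in\bits^{6d}$, let $P_0=P|_d$ and $Q_0=Q|_d$, and put
\begin{equation}
P_1=E\big(P,E(X,P_0)\big),\qquad Q_1=E\big(Q,E(X,Q_0)\big),\qquad Q_2=E\big(Q,E(X,Q_1)\big).
\end{equation}
Define $J(X;P,Q)=E(X,P_1\oplus Q_2)$.
\end{definition}

\begin{lemma}\label{lem:two}
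Let $P,Q\in\cB$. Suppose that one of them is fresh for Bob and that Alice holds $6d$ bits in $X$, both with error $\delta\ge\eta$. Then $J(X;P,Q)$ is fresh for $\cA\vee(P,Q)$ with error $4^5\delta$.
\end{lemma}
\begin{proof}
We give a sequence of messages for each case, and apply Lemmas~\ref{lem:round} and~\ref{lem:send} at every step. If $P$ is fresh, the steps are as follows.
\begin{enumerate}
\item Bob sends $(P_0,Q)$. Now $E(X,P_0)$ is fresh for Alice, and she has $Q_2$. Bob still holds $2d-6\lambda$ bits in $P$.
\item Alice sends $(E(X,P_0),Q_2)$. Now $P_1\oplus Q_2$ is fresh for Bob.
\item Bob sends $P_1\oplus Q_2$. Now $J$ is fresh for Alice.
\end{enumerate}
If $Q$ is fresh, they are as follows.
\begin{enumerate}
\item Bob sends $(P_0,Q_0)$. Now $E(X,Q_0)$ is fresh for Alice.
\item Alice sends $(E(X,P_0),E(X,Q_0))$. Now $Q_1$ is fresh for Bob, and he has $P_1$.
\item Bob sends $(P_1,Q_1)$. Now $E(X,Q_1)$ is fresh for Alice. Bob still holds $2d-8\lambda$ bits in $Q$.
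\item Alice sends $(E(X,Q_1),P_1)$. Now $Q_2\oplus P_1$ is fresh for Bob.
\item Bob sends $P_1\oplus Q_2$. Now $J$ is fresh for Alice.
\end{enumerate}
In both cases Alice holds at least $2d-4\lambda$ bits in $X$ throughout. All these amounts are at least $3d/2$, as Lemma~\ref{lem:round} requires. Every message is a function of $(X,P,Q)$, so Alice's final algebra is contained in $\cA\vee(P,Q)$.
\end{proof}

The conclusion of Lemma~\ref{lem:two} does not mention the messages used in its proof. It therefore remains valid when Bob sends the prefixes of many other rows at the same time. This lets us merge all rows in pairs, as in \cite{Rao,BRSW}.

\begin{definition}[Many rows]
Let $t$ be a power of two with $64dt\le n$, and let $R_1,\ldots,R_t$ have $32dt$ bits each. For $t=1$, put $\Mrg(X;R_1)=E(X,R_1|_d)$. For $t\ge2$ and $1\le i\le t/2$, put
\begin{equation}
J_i=J\big(X;R_{2i-1}|_{9d},R_{2i}|_{6d}\big),\qquad\tilde R_i=E_{16dt}\big((R_{2i-1},R_{2i}),J_i\big),
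\end{equation}
and define $\Mrg(X;R_1,\ldots,R_t)=\Mrg(X;\tilde R_1,\ldots,\tilde R_{t/2})\in\bits^d$.
\end{definition}

\begin{lemma}\label{lem:merge}
Let $R_1,\ldots,R_t\in\cB$. Suppose that one of them is fresh for Bob and that Alice holds $6dt$ bits in $X$, both with error $\delta\ge\eta$. Then there is a sequence of $2\log t+1$ messages, all functions of $(X,R_1,\ldots,R_t)$, after which $\Mrg(X;R_1,\ldots,R_t)$ is fresh for Alice with error $4t^{12}\delta$. Bob sends at most $15dt$ bits.
\end{lemma}
\begin{proof}
For $t=1$, Bob sends $R_1|_d$ and we apply Lemma~\ref{lem:round}. Let $t\ge2$, and let the fresh row belong to the $i$-th pair.

Bob sends all the prefixes that enter $J_1,\ldots,J_{t/2}$, which amount to $15dt/2$ bits. By Lemma~\ref{lem:two}, $J_i$ is now fresh for Alice with error $4^5\delta$. By Lemma~\ref{lem:send}, Bob holds
\begin{equation}
32dt-4\lambda-15dt/2-2\lambda\ge\tfrac32\cdot16dt
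\end{equation}
bits in $(R_{2i-1},R_{2i})$. Next, Alice sends $(J_1,\ldots,J_{t/2})$. Bob then has all the new rows, and by Lemma~\ref{lem:round} the row $\tilde R_i$ is fresh for him with error $4^6\delta=2^{12}\delta$. Alice still holds $6dt-dt/2-2\lambda\ge3dt$ bits in $X$. The claim follows by induction.
\end{proof}

\section{Extracting from block sources}\label{sec:block}

From now on, $t$ is the largest power of two with $t\le k/d^2$. In particular, $t\ge\sqrt k$. We begin with the list of candidate seeds.

\begin{lemma}\label{lem:leaves}
There are positive integers $a,h=O(\log n/\log k)$ with $t^h=n^{O(1)}$, and explicit $d$-bit functions $Z_s$ of $U^a$ for $1\le s\le t^h$, such that every $0.9k$-admissible vector $\psi$ satisfies
\begin{equation}
\EE_s\,\Delta(Z_s|\cB)_\psi\le1/200 .
\end{equation}
If $k\ge n^{4/5}$, then one can take $a=1$ and $h=2$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:seeded}(ii) with output length $d$, error $1/400$ and $\tau=\lceil\log n+C_0\log(400d)\rceil$. Call the resulting extractor $E^*$. In both cases below we pad the seed $s$ with unused bits, so that it takes exactly $t^h$ values.

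Suppose first that $k\ge n^{4/5}$. For small $\gamma$ we have $d\le n^{0.005}$ and $2^\tau\le n^{1.005}$. Take $q_i=2$ for $\tau'=\lceil0.52\log n\rceil$ indices and $q_i=1$ for the others. The entropy required by $E^*$ is
\begin{equation}
d\,2^\tau(3/4)^{\tau'}+O(\log d)\le n^{0.795}+O(\log d)\le0.9k .
\end{equation}
The number of seeds is $2^{\tau+\tau'}\le2n^{1.525}\le t^2$, because $t\ge n^{0.79}/2$. We put $Z_s=E^*(U_1,s)$.

In general, take all $q_i$ equal to $q=\lceil2\tau/\ln k\rceil=O(\log n/\log k)$. Then $E^*$ requires entropy at most $d\sqrt k+O(\log d)\le0.9k$ and a seed of $q\tau$ bits. Let $G$ be the extractor of Lemma~\ref{lem:seeded}(i) with output length $\tau$ and error $1/(400q)$. Its seed length and its entropy requirement are both $O(\log n)$. Put $a=q+1$ and
\begin{equation}
Z_s=E^*\big(U_1,(G(U_2,s),\ldots,G(U_a,s))\big).
\end{equation}
For uniform $s$, each $G(U_i,s)$ is $1/(400q)$-random relative to $s$, $U^{i-1}$ and $\cB$. By the triangle inequality, their concatenation is $1/400$-random relative to $s$, $U_1$ and $\cB$. Adding the error of $E^*$ gives the bound. There are $n^{O(1)}$ seeds, so $h=O(\log n/\log k)$ suffices.
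\end{proof}

\begin{definition}[The extractor]\label{def:bext}
Let $b=a+h-1$ and $m=\lfloor k/2\rfloor$. Take a complete $t$-ary tree of height $h$ and label its leaves by the $Z_s$. To a node $w$ with label $Z_w$, assign the row $R_w=E_{32dt}(Y,Z_w)$. Label a node $v$ of height $j\ge1$ by
\begin{equation}
Z_v=\Mrg\big(U_{a+j-1};(R_w)_{w\text{ child of }v}\big).
\end{equation}
The output is $\BExt(U^b,Y)=E_m(Y,Z_{\mathrm{root}})$.
\end{definition}

The tree has $n^{O(1)}$ nodes, so $\BExt$ is explicit. We first analyse it under the additional assumption that one leaf has almost full min-entropy.

\begin{lemma}\label{lem:goodleaf}
Let $\psi$ be $0.9k$-admissible, and suppose that $\Hmin(Z_s|\cB)_\psi\ge d-2\lambda$ for some leaf $s$. Then
\begin{equation}
\Delta\big(\BExt(U^b,Y)\,\big|\,\cA\cap(U^b)'\big)_\psi\le n^{O(1)}\eta .
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:exist}(i) gives the following, all with error $\eta$. The label $Z_s$ is fresh for Alice. Bob holds $0.9k-2\lambda$ bits in $Y$. For each $i$, the algebra $\cA\cap(U^{i-1})'$ holds $0.9k-2\lambda$ bits in $U_i$, with a filter that we call $\Lambda_i$.

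Let $s=v_0,v_1,\ldots,v_h$ be the path to the root. We run one stage for each $j=1,\ldots,h$. Bob only sends the messages of Lemma~\ref{lem:merge}, so by Lemma~\ref{lem:send} he loses $O(hdt)=O(hk/d)=o(k)$ bits in total. He thus holds $0.8k$ bits in $Y$ throughout, which is enough for every extraction from $Y$. With $i=a+j-1$, we maintain the following invariant at the start of stage $j$:
\begin{quote}
Bob has the rows of all children of $v_j$, the row $R_{v_{j-1}}$ is fresh for him, and Alice holds $6dt$ bits in $U_i$.
\end{quote}
To establish it for $j=1$, Alice sends the labels of the $t$ children of $v_1$. These have $dt=o(k)$ bits, and Lemmas~\ref{lem:round} and~\ref{lem:send} apply.

In stage $j$, the parties exchange the messages of Lemma~\ref{lem:merge}, after which $Z_{v_j}$ is fresh for Alice. If $j<h$, she then sends $(Z_{v_j},U^i)$. By Lemma~\ref{lem:round}, $R_{v_j}$ becomes fresh for Bob. He has all rows of height $j$, since they are functions of $(U^i,Y)$. Every message so far is also a function of $(U^i,Y)$ and therefore commutes with $\Lambda_{i+1}$. Hence this filter is still in Alice's algebra, and the invariant holds for $j+1$.

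After stage $h$, Alice sends $Z_{\mathrm{root}}$. Lemma~\ref{lem:round} bounds the distance of the output from uniform relative to her final algebra. This algebra contains $\cA\cap(U^b)'$, whose elements commute with all messages. Each stage multiplies the largest error by $t^{O(1)}$, so the distance is at most $t^{O(h)}\eta=n^{O(1)}\eta$.
\end{proof}

Lemma~\ref{lem:leaves} only provides a leaf with constant error. Classically, one would now write the source as a mixture of sources that have a very good leaf. We write the vector as a superposition instead. To control the cross terms, we work with two vectors at once and choose a leaf that is good for both.

\begin{theorem}\label{thm:main}
There are constants $C,c>0$ such that, for all sufficiently large $n$ and all $(\log n)^C\le k\le n$, there is an explicit $(k,2^{-k^c})$ block extractor with $\lfloor k/2\rfloor$ output bits and
\begin{equation}
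b\le C\,\frac{\log n}{\log k}
\end{equation}
blocks. If $k\ge n^{4/5}$, then $b=2$.
\end{theorem}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:vector} for the function of Definition~\ref{def:bext}. Fix an operator $F$ as in \eqref{eq:Delta}, for the variable $\BExt(U^b,Y)$ and the algebra $\cA\cap(U^b)'$. For $0\le j\le\lambda$, put $\kappa_j=k-2dj\ge0.9k$ and
\begin{equation}
\beta_j=\sup\big\{|\langle\psi',F\psi\rangle|:\ \psi,\psi'\text{ are $\kappa_j$-admissible}\big\}\le1 .
\end{equation}
We claim that
\begin{equation}\label{eq:rec}
\beta_j\le n^{O(1)}\eta+\tfrac12\beta_{j+1}\qquad\text{for }j<\lambda .
\end{equation}
This gives $\beta_0\le n^{O(1)}2^{-\lambda}\le2^{-k^{\gamma/2}}$, which proves the theorem.

Let $\psi$ and $\psi'$ be $\kappa_j$-admissible. By Lemma~\ref{lem:leaves}, there is a single leaf $s$ with $\Delta(Z_s|\cB)\le1/100$ for both vectors. Lemma~\ref{lem:exist}(ii) gives a $(d-2\lambda)$-filter $\Theta\in\cA$ for $Z_s$ with $\|\psi-\Theta\psi\|\le1/10+\eta$.

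Applying $\Theta$ may destroy the entropy of the blocks, so we restore it. By Lemmas~\ref{lem:exist}(i) and~\ref{lem:send}, for each $i$ there is a $(\kappa_j-d-4\lambda)$-filter $\Pi_i\in\cA$ for $U_i$ that commutes with $U^{i-1}$ and $Z_s$ and satisfies $\|\psi-\Pi_i\psi\|\le2\eta$. Put
\begin{equation}
\phi=\Pi_b\cdots\Pi_1\Theta\psi,\qquad\text{so that}\qquad\|\psi-\phi\|\le\tfrac1{10}+(2b+1)\eta\le\tfrac14 .
\end{equation}
By Lemma~\ref{lem:basic}(iii), each of these projections establishes an entropy bound. By Lemma~\ref{lem:basic}(i), the projections applied after it preserve that bound: all $\Pi_i$ commute with $Z_s$, and $\Pi_{i+1},\ldots,\Pi_b$ commute with $U^i$. All the projections lie in $\cA$, so they also preserve the bound on $\Hmin(Y|\cA)$. Hence $\phi$ is $(\kappa_j-d-4\lambda)$-admissible and $\Hmin(Z_s|\cB)_\phi\ge d-2\lambda$. Define $\phi'$ from $\psi'$ in the same way.

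By Lemma~\ref{lem:basic}(ii), the four vectors $(\phi+\zeta\phi')/2$ with $\zeta^4=1$ satisfy the assumptions of Lemma~\ref{lem:goodleaf}. That lemma bounds the expectations of both $F$ and $-F$, so \eqref{eq:polar} yields $|\langle\phi',F\phi\rangle|\le n^{O(1)}\eta$.

Next, $(\psi-\phi)/2$ is $(\kappa_j-d-4\lambda)$-admissible by Lemma~\ref{lem:basic}(ii). Multiplying it by $8$ costs $6$ bits and leaves its norm at most one. Thus $4(\psi-\phi)$ is $\kappa_{j+1}$-admissible, and so is $4(\psi'-\phi')$. In the decomposition
\begin{equation}
\langle\psi',F\psi\rangle=\langle\phi',F\phi\rangle+\langle\psi'-\phi',F\psi\rangle+\langle\phi',F(\psi-\phi)\rangle ,
\end{equation}
each of the last two terms is therefore at most $\beta_{j+1}/4$ in absolute value. This proves \eqref{eq:rec}.
\end{proof}

In the remaining statements that use Theorem~\ref{thm:main}, $C$ and $c$ are its constants and $n$ is sufficiently large.

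\begin{corollary}[Several processes]\label{cor:multi}
For $(\log n)^C\le k\le n$ there is an explicit $(k,2^{-k^c})$ $\ell$-process extractor with $\lfloor k/2\rfloor$ output bits and $\ell=O(\log n/\log k)$. If $k\ge n^{4/5}$, then $\ell=3$. The output remains random if $X^{\ell-1}$ is revealed.
\end{corollary}
\begin{proof}
Take $\ell=b+1$ and regard the first $b$ processes as one instrument. By data processing, \eqref{eq:good} implies $\Hmin(X_i|X^{i-1}A_\ell)\ge k$ for $i\le b$. For $i=\ell$ it is the last condition of Definition~\ref{def:block}.
\end{proof}

\begin{corollary}[Two unstructured processes]\label{cor:two}
Let $k\ge n^{4/5}$. There is an explicit function $\Ext:\bits^n\times\bits^n\to\bits^{\lfloor k/2\rfloor}$ with the following property. If a pure state $\rho_{AB}$ and instruments $\cM_{XS|A}$ and $\cN_{YT|B}$ satisfy
\begin{equation}
\Hmin(X|B)_{\cM[\rho]}\ge\lceil n/2\rceil+k\qquad\text{and}\qquad\Hmin(Y|TA)_{\cN[\rho]}\ge k ,
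\end{equation}
where $k\le n/2$, then $\Ext(X,Y)$ is $2^{-k^c}$-random relative to $XST$.
\end{corollary}
\begin{proof}
Split $X$ into halves $U_1$ and $U_2$. Discarding $\lceil n/2\rceil$ classical bits, or conditioning on them, lowers the min-entropy by at most $\lceil n/2\rceil$. Hence $\Hmin(U_1|B)\ge k$ and $\Hmin(U_2|U_1B)\ge k$.
\end{proof}

The next corollary uses the hypergraph method of Chattopadhyay, Goodman, Goyal and Li \cite{CGGL}.

\begin{corollary}[Faulty processes]\label{cor:faulty}
There is a constant $C'$ such that, for all $p\ge3$ and $2n^{4/5}\le k\le n$, there is a function of $p$ strings with $\lfloor k/3\rfloor$ output bits and the following property. In the setting of Definition~\ref{def:multi} with $\ell=p$, if \eqref{eq:good} holds for at least $C'\sqrt{p\log p}$ indices $i$, then the output is $2^{-(2k/3)^c}$-random relative to $S^p$.
\end{corollary}
\begin{proof}
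By \cite{PR}, there is a family of triples in $\{1,\ldots,p\}$, any two of which share at most one point, such that every set of $C'\sqrt{p\log p}$ points contains a triple. Let $\BExt$ be the two-block extractor for entropy $2k/3$. Output the XOR of its values on all triples.

Suppose that the triple $\{1,2,3\}$ satisfies \eqref{eq:good}, and let $W=X_4\ldots X_p$. The other terms add up to $\varphi(X_1,X_2,W)\oplus\varphi'(X_3,W)$ for some functions $\varphi$ and $\varphi'$. Apply Stinespring dilations of the other processes to the input state. Give a copy of $W$ to process $3$, and give all remaining registers to the combined process $\{1,2\}$, which passes $W$ and $S_4\ldots S_p$ on as side information. Let process $3$ append $\varphi'(X_3,W)$ to its side information, which costs at most $k/3$ bits of entropy. By data processing, Definition~\ref{def:block} applies with entropy $2k/3$. Thus $\BExt(X_1,X_2,X_3)$ is random relative to $X_1$, $X_2$, $W$, $\varphi'(X_3,W)$ and $S^p$, and these determine the rest of the sum.
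\end{proof}

\section{Relation to prior work}\label{sec:prior}

\subsection{Classical two-source extractors}

A classical $(k,\varepsilon)$ two-source extractor has an $\varepsilon$-random output on any two independent sources of min-entropy $k$. Explicit ones are known for polylogarithmic entropy \cite{CZ} and, with exponentially small error, for every constant entropy rate \cite{Li26}. We now show that the classical property alone gives no security against two processes. This answers the second open question of \cite{SFR} in the negative.

Let $N=2^n$, and identify a one-bit function with an $N\times N$ matrix $f$ of signs. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Frobenius inner product and norm.

\begin{lemma}[Low-rank attack]\label{lem:rank}
Suppose that $\langle f,g\rangle\ge\frac12N\|g\|_2$ for some real matrix $g\ne0$ of rank at most $r$. Then there are a normalized pure state $\rho_{AB}$ and local measurements for which $\Hmin(X|B)$ and $\Hmin(Y|A)$ are at least $n-\log(r+1)-4$, while $f(X,Y)$ has distance at least $1/8$ from uniform.
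\end{lemma}
\begin{proof}
Let $f_r$ be the part of $f$ that belongs to its $r$ largest singular values, and put $\beta=\|f_r\|_2/N$. The assumption implies $\frac12\le\beta\le1$. The rows and columns of $f_r$ are orthogonal projections of those of $f$, so they have norm at most $\sqrt N$. Consider
\begin{equation}
\psi_\pm=\frac1{2N}\sum_{x,y}\Big(1\pm\frac{f_r(x,y)}\beta\Big)|x\rangle_A|y\rangle_B ,
\end{equation}
measured in the computational basis. We have $\|\psi_+\|^2+\|\psi_-\|^2=1$ and
\begin{equation}
\langle\psi_+,f(X,Y)\psi_+\rangle-\langle\psi_-,f(X,Y)\psi_-\rangle=\frac{\langle f,f_r\rangle}{\beta N^2}=\beta .
\end{equation}
One of the two vectors therefore has $|\langle\psi,f(X,Y)\psi\rangle|\ge1/4$, and in particular $\|\psi\|^2\ge1/4$. After normalizing it, $f(X,Y)$ is at least $1/8$ away from uniform.

Each value of $X$ has weight at most $1/(\beta^2N)\le4/N$ before normalization, and at most $16/N$ afterwards. The Schmidt rank is at most $r+1$, so all of Bob's conditional states lie in one subspace of that dimension. This gives $2^{-\Hmin(X|B)}\le16(r+1)/N$. The same argument applies to $Y$.
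\end{proof}

\begin{theorem}\label{thm:nolift}
Let $n\ge10$ and $0<\varepsilon<1$, and suppose that $k=\lceil\log(20n/\varepsilon^3)\rceil\le n$. There is a classical $(k,\varepsilon)$ two-source extractor with one output bit that is not an $(n-3k-6,\,1/9)$ two-process extractor.
\end{theorem}
\begin{proof}
Let $K=2^k$ and $r=64nK^2$, so that $r+1\le4K^3$. By Hoeffding's inequality for random sign vectors, there are unit vectors $w_y\in\mathbb R^r$ with $|\langle w_y,w_{y'}\rangle|\le1/(4K)$ for all $y\ne y'$. Choose independent standard Gaussian vectors $u_x\in\mathbb R^r$, and put $g(x,y)=\langle u_x,w_y\rangle$ and $f=\operatorname{sign}g$.

Fix a row $x$ and a set $\mathcal Y$ of $K$ columns. The covariance matrix of $(g(x,y))_{y\in\mathcal Y}$ has eigenvalues $1+e_i$ with $\sum_ie_i^2\le1/16$. Its density relative to the standard Gaussian thus has second moment $\prod_i(1-e_i^2)^{-1/2}\le2$. By the Cauchy--Schwarz and Hoeffding inequalities,
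\begin{equation}
\Pr\big[\,|\EE_{y\in\mathcal Y}f(x,y)|>\varepsilon\,\big]\le2e^{-\varepsilon^2K/4}.
\end{equation}
The rows are independent. Hence the probability that some $\mathcal Y$ has $\lceil\varepsilon K\rceil$ such rows is at most
\begin{equation}
N^{2K}\,2^K\,e^{-\varepsilon^3K^2/4}\le2^{(2n+1)K}e^{-5nK}<\tfrac12 .
\end{equation}
Outside this event, $|\EE f|\le2\varepsilon$ on every $K\times K$ rectangle. Every source of min-entropy $k$ is a mixture of uniform distributions on $K$ points, so $f$ is then a $(k,\varepsilon)$ two-source extractor.

Each entry of $g$ is standard normal. The row averages of $|g|$ and of $g^2$ have means $\sqrt{2/\pi}$ and $1$, and variances at most $1$ and $3$. By Chebyshev's inequality, with probability above $1/2$ we have $\EE_{x,y}|g|\ge0.7$ and $\EE_{x,y}\,g^2\le1.5$. In that case $\langle f,g\rangle\ge\frac12N\|g\|_2$. Some choice of the $u_x$ has both properties, and Lemma~\ref{lem:rank} completes the proof.
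\end{proof}

\subsection{Models with quantum side information}

Kasher and Kempe \cite{KK} considered product side information and entangled side information of bounded size. Chung, Li and Wu \cite{CLW} and Arnon-Friedman, Portmann and Scholz \cite{APS} obtained low-entropy extractors for independent and conditionally independent sources by general reductions. In particular, by \cite{APS} the function of Theorem~\ref{thm:nolift} is secure in the quantum Markov model, with entropy $k+\log(1/\varepsilon)$ and error $O(\sqrt\varepsilon)$. Every two-process extractor is secure in the Markov model \cite[Section~7]{SFR}, and our example shows that the converse fails even with an exponential gap in entropy.

Aggarwal, Boddu, Jain and Obremski \cite{ABJO} studied pure states with a min-entropy condition on each side and proved the inner product secure for them. The closest precedent for Section~\ref{sec:filters} is the work of Boddu, Jain and Kapshikar \cite{BJK}, who ran alternating extraction on such states to build non-malleable extractors. They start from a uniform seed or from sources of nearly full entropy. Lists of candidate seeds with quantum side information were introduced by Chung, Shi and Wu \cite{CSW}, who merge them with the help of Bell tests on separate devices. Our merging procedure is a deterministic classical computation.

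\section{Application: Randomness amplification with arbitrary bias}\label{sec:dira}

A \emph{quantum SV source with bias $\mu$} \cite[Section~8]{SFR} is a sequence of instruments that act on a quantum memory and output one bit each. For every input state, each bit must have min-entropy at least
\begin{equation}
\theta=-\log(1/2+\mu)
\end{equation}
conditioned on any reference system. It is shown there that $j$ consecutive bits then have min-entropy at least $j\theta$, again for every input state and reference system.

In device-independent randomness amplification \cite{CR,KAF}, such a source first selects the settings of a Bell test. This leaves a state $\rho_{XRE}$ of the outcomes $X$, the memory $R$ of the source and the adversary's system $E$. The source is then run further, and its new bits are combined with $X$.

\begin{theorem}\label{thm:dira}
Let $0\le\mu<1/2$ and $(\log n)^C\le k\le\theta n$. Let $\rho_{XRE}$ be a state in which $X$ is an $n$-bit string with smooth min-entropy $\Hmin^{\varepsilon_s}(X|RE)_\rho\ge k$. Run a quantum SV source with bias $\mu$ on $R$ to obtain $b$ blocks $U^b$ of $\lceil k/\theta\rceil$ bits each, where $b$ and $\BExt$ are as in Theorem~\ref{thm:main}, and let $R^{\mathrm{out}}$ be its final memory. Then the $\lfloor k/2\rfloor$ bits $\BExt(U^b,X)$ are $(2\varepsilon_s+2^{-k^c})$-random relative to $U^bR^{\mathrm{out}}E$.
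\end{theorem}
\begin{proof}
Replace $\rho$ by an $\varepsilon_s$-close state that is classical on $X$ and has $\Hmin(X|RE)\ge k$. This changes the distance from uniform by at most $2\varepsilon_s$. Purify the new state with a system $P$, and put $A=RE$ and $B=XP$. Let $\cM$ run the source and output $S=R^{\mathrm{out}}E$. Let $\cN$ read $X$ and discard $P$.

The condition on $\cN$ in Definition~\ref{def:block} is $\Hmin(X|RE)\ge k$. The chaining property, applied to the $i$-th block with reference system $U^{i-1}B$, gives $\Hmin(U_i|U^{i-1}B)\ge k$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Tolerated bias]
If the Bell test certifies entropy $h_0$ per round, the extraction step in \cite{SFR} requires $2\theta+h_0>2$, which limits the bias. For constant $h_0$ and $\theta$, Theorem~\ref{thm:dira} only requires that both are positive. It then uses two blocks and outputs a linear number of bits, which stay private if the blocks are published. The theorem concerns the extraction step alone. The bound on $\Hmin^{\varepsilon_s}(X|RE)$ must come from an analysis of the Bell test, such as the one sketched in \cite{SFR}, and we do not prove such a bound here.
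\end{remark}

\section{Conclusions and outlook}\label{sec:outlook}

Causal independence supports randomness extraction far below linear entropy, whatever entanglement the devices share. One additional process, or one additional block, already gives sublinear entropy, and logarithmically many give polylogarithmic entropy. At the same time, Theorem~\ref{thm:nolift} shows that security in this model has to be proved for each construction. Several questions remain.
\begin{enumerate}
\item Can two unstructured processes both have sublinear entropy? By Lemma~\ref{lem:rank}, an extractor for entropy $k$ cannot be well correlated with any matrix of rank below $2^{n-k-5}$. We have no lower bound that rules out such functions.
\item Does a constant number of processes suffice for polylogarithmic entropy? Classically, three sources suffice even with negligible error \cite{Li15}. That proof samples against a fixed set of bad seeds, and we do not know an analogue of such a set for entangled inputs.
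\item Our bounds are asymptotic, and the constant $c$ is small. For experiments it would be useful to have a simple extractor for quantum SV sources of large bias, with exponentially small error.
\end{enumerate}

\appendix
\section{Parameters of the seeded extractors}\label{app:seeded}

\begin{proof}[Proof of Lemma~\ref{lem:seeded}]
It suffices to treat normalized states. Indeed, a sub-normalized state can be completed by a uniform source with an orthogonal flag in the side information. For $\kappa\le n$ this costs at most one bit of entropy, and it does not decrease the distance from uniform.

Part (i) is the leftover hash lemma for almost two-universal hashing \cite{TSSR}.

For part (ii), recall that sets $I_1,\ldots,I_m\subseteq\{1,\ldots,d\}$ of size $\tau$ form a weak $(\tau,r)$-design if $\sum_{j<i}2^{|I_i\cap I_j|}\le rm$ for all $i$. Suppose that $D$ is a classical strong $(\kappa_0,\varepsilon_0)$ extractor with one output bit and a $\tau$-bit seed. Then \cite[Theorem~4.6]{DPVR} states that $(x,v)\mapsto(D(x,v_{I_i}))_{i\le m}$ is a quantum-proof strong extractor for entropy $\kappa_0+rm+\log(1/\varepsilon_0)$ with error $3m\sqrt{\varepsilon_0}$.

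Put $\varepsilon_0=(\varepsilon/3m)^2$. Let $D(x,\cdot)$ be the inner product of $x$ with a sample from an $\varepsilon_0^2$-biased space. Such a sample can be generated explicitly from $\log n+O(\log(1/\varepsilon_0))$ bits \cite{NN}. By the Cauchy--Schwarz inequality, $D$ has error at most $\frac12\sqrt{\varepsilon_0^2+2^{-\kappa_0}}$, so we can take $\kappa_0=2\log(1/\varepsilon_0)$.

For the design we follow \cite{RRV}. Split $\{1,\ldots,d\}$ into parts of sizes $q_1,\ldots,q_\tau$, and let each set contain one point from every part. If $I_i$ is chosen at random, then $\EE\,2^{|I_i\cap I_j|}=\prod_l(1+1/q_l)=:r$ for each earlier set $I_j$. The method of conditional expectations thus finds a weak $(\tau,r)$-design in polynomial time.
\end{proof}

\end{document}
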